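# Small Decisive Coalitions in Hierarchical Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Banzhaf power of a coalition is the probability that it decides an election in which everyone else votes at random. We study this quantity in hierarchical weighted voting games, which are trees of weighted committees with each of the $n$ voters at one leaf. Votes are independent. We seek a coalition, fixed in advance, that forces one of the two outcomes with a prescribed probability below one. For arbitrary weights and quotas, we prove that $O(\sqrt n\log^{2d}n)$ voters suffice at fixed depth $d$, and that $n^{1/2+o(1)}$ suffice at depth $o(\log n)$. At unrestricted depth, $O(n^{1-c})$ voters suffice, for an absolute constant $c>0$. By contrast, games with overlapping committees can require $\Omega(n/\log^2 n)$ voters. When votes are fair coin flips and all committees are simple majorities of odd size, the optimal order is $n^{\log_3 2}$, so Ben-Or and Linial's recursive majority of three is best in this class. Finally, with fair coin flips, three tiers of balanced committees always yield to $O(\sqrt n)$ voters, while three unbalanced tiers can require $\Omega(\sqrt{n\log\log n})$.

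**Keywords:** Banzhaf Power Index, Voting Games, Coalitions, Collective Coin Flipping

## 1 Introduction

A basic demand on an election is that a small group should not be able to dictate its result. Majority rule meets this demand only up to a point. If $n$ voters flip fair coins, a bloc of order $\sqrt n$ almost always gets its way. The designer of a voting system may hope that a more elaborate structure does better.

The structure most often used is a hierarchy. Voters are divided into districts, districts send delegates to councils, and each body has its own weights and quota. The US electoral college is an example with two tiers.

The standard measure of a voter's power, due to Penrose [12] and Banzhaf [2], is the probability that her vote is decisive. Randolph, Goktas, and Greenwald [13] show how to compute it tier by tier. They stress the difference between *balanced* committees, in which exactly one of each coalition and its complement wins, and unbalanced ones, such as supermajorities.

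Individual indices, however, can badly understate the power of groups. In the *tribes* game of Ben-Or and Linial [4], voters form disjoint groups of size about $\log_2 n$, and a motion passes if some group supports it unanimously. Every voter has index $O(\log n/n)$, yet any one group can pass any motion.

Ben-Or and Linial asked how large a coalition a game can withstand. They showed that recursive majority of three withstands order $n^{\log_3 2}\approx n^{0.63}$ voters. Kahn, Kalai, and Linial [8] proved that every game yields to $O(n/\log n)$ voters, and Filmus et al. [6] obtained $o(n)$ for arbitrarily biased independent votes. Ajtai and Linial [1] showed that $\Omega(n/\log^2 n)$ voters can be necessary, and Meka [10] achieved this with three tiers of monotone AND and OR gates. Linear-size circuits can achieve $n^{1-o(1)}$ [7]. In these last constructions, committees share members. Can a hierarchy of disjoint weighted committees do as well?

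**Contributions.** We prove that it cannot. Our main theorem extends the square-root law from majority rule to every weighted hierarchy of depth $o(\log n)$, balanced or not, up to a factor $n^{o(1)}$. The restriction on depth cannot be relaxed. We then show that at any depth, a polynomially small fraction of the electorate suffices. Both results hold for arbitrarily biased independent votes, and for committees from the larger class of complete games.

| Class of games | Always sufficient | Sometimes necessary |
|---|---|---|
| All voting games | $O(n/\log n)$ [8] | $\Omega(n/\log^2 n)$ [1, 10] |
| Weighted, balanced, fixed depth | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Weighted, fixed depth $d\ge3$ | $O(\sqrt n\log^{2d}n)$ | $\Omega(\sqrt{n\log\log n})$ |
| Weighted, depth $o(\log n)$ | $n^{1/2+o(1)}$ | $\Omega(\sqrt n)$ |
| Odd simple majorities, any depth | $O(n^{\log_3 2})$ | $\Omega(n^{\log_3 2})$ [4] |
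| Weighted, any depth | $O(n^{1-c})$ | $\Omega(n^{\log_3 2})$ [4] |

*Table 1: The number of voters needed to force some outcome with probability $0.9$, when the others flip fair coins. The $\Omega(\sqrt n)$ entries come from majority rule. The other uncited entries are proved here. We do not determine the exponent in the last row.*

The closest precedent is Moore and Shannon's length–width inequality [11]. It implies that in a tree of AND and OR gates, the sizes of the smallest winning and smallest blocking coalitions have product at most $n$. For majority rule that product is about $n^2/4$. Our main theorem says that, in shallow hierarchies, allowing a small probability of failure nearly restores the inequality. Coalitions that win with certainty in hierarchies of majorities are studied by Bartholdi et al. [3].

We begin with notation. We then treat balanced games, followed by general ones, and close with an example that separates the two. All proofs are given in the supplementary material at the end.

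## 2 Voting Games

A **voting game** $G=(N,v)$ has $n=|N|$ voters and a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. We identify coalitions with their indicator vectors. The game is **balanced** if $v(S)+v(N\setminus S)=1$ for all $S$. It is **weighted** if there are weights $w_i\ge0$ and a quota $q$ such that $v(S)=1$ exactly when $\sum_{i\in S}w_i\ge q$.

For $y,y'\in\{0,1\}^k$, we say that $y$ **dominates** $y'$ if $\sum_{i\le j}y_i\ge\sum_{i\le j}y'_i$ for every $j$. A game is **complete** [5] if its voters can be ordered so that $v(y)\ge v(y')$ whenever $y$ dominates $y'$. Weighted games are complete: order the voters by decreasing weight and sum by parts. Fixing one vote in a complete game leaves a complete game or a constant function.

### 2.1 Hierarchical Voting Games

A **hierarchical voting game**, or hierarchy, is a rooted tree whose leaves are the voters, together with a **local game** on the children of each internal node. A leaf outputs its vote. An internal node applies its local game to its children's outputs, and the root's output is the outcome.

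The **depth** is the largest number of internal nodes on a path from the root to a leaf. We call a hierarchy weighted, complete, or balanced if all its local games are. We place no limit on the branching factor.

## 3 Coalitional Banzhaf Power

Let $S$ be the random set of voters who vote yes. Votes are always independent, but may have arbitrary and unequal biases. They are **fair** if each is yes with probability $1/2$. The **Banzhaf power** of a coalition $Q$ is
$$\beta(Q)=\mathbb E\,[\,v(S\cup Q)-v(S\setminus Q)\,].$$
For fair votes and $|Q|=1$, this is the usual Banzhaf index.

For $0<\delta\le1$, define the **approving** and **blocking numbers**
$$a_\delta(G)=\min\{|A|:\Pr[v(S\cup A)=0]\le\delta\},$$
$$b_\delta(G)=\min\{|B|:\Pr[v(S\setminus B)=1]\le\delta\},$$
and their product $X_\delta(G)=a_\delta(G)\,b_\delta(G)$. For a constant function, one of the two numbers is zero, and we put $X_\delta=0$.

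Some coalition of at most $\sqrt{X_\delta(G)}$ voters forces an outcome with probability at least $1-\delta$. Its Banzhaf power is at least $\min(\pi,1-\pi)-\delta$, where $\pi=\Pr[v(S)=1]$. It need not have a choice of outcome: in the tribes game, blocking takes $\Omega(n/\log n)$ voters. In a balanced hierarchy with fair votes, however, $a_\delta=b_\delta$ by symmetry.

**Theorem 1.** *Let $G$ be a hierarchy with $n$ voters and fair votes.*

1. *If $G$ is balanced and weighted, with depth at most $d$, then $a_\delta(G)\le 4^d\sqrt n\,\ln(3/\delta)$.*
2. *If every local game is an unweighted simple majority of odd size, then $a_\delta(G)\le n^{\log_3 2}\ln(3/\delta)$.*

Part 2 allows any tree and any mixture of committee sizes. It is tight by the argument of Ben-Or and Linial [4], which we recall. Write outputs as $\pm1$. The majority of three independent signs with means $x,y,z\ge0$ has mean $(x+y+z-xyz)/2\le(x+y+z)/2$. After $d$ tiers, a coalition $A$ therefore raises the mean to at most $|A|/2^d$. Hence $a_\delta\ge(1-2\delta)n^{\log_3 2}$.

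Now replace each voter in this game by a simple majority of $m$ voters. The mean becomes $O(|A|/(2^d\sqrt m))$, so
$$a_{1/10}=\Omega\big((2/\sqrt3)^d\sqrt n\big)\qquad\text{at depth } d+1.\tag{1}$$
Exponential dependence on depth is thus unavoidable in part 1.

## 4 Coalitional Power in Unbalanced Games

The proof of Theorem 1 spreads a small bias over the electorate and lets each tier amplify it. In an unbalanced hierarchy this can fail. The tribes game amplifies a small bias by only a logarithmic factor, and committees can be cheap to move in one direction but costly in the other. We therefore work with the product $X_\delta$.

**Theorem 2 (square-root law).** *There is an absolute constant $C$ such that every complete hierarchy with $n$ independent voters and depth at most $d$, where $d\ge1$, satisfies*
$$X_\delta(G)\le n\left(C+\frac{C\ln(n/\delta)}{d}\right)^{4d}\qquad(0<\delta\le1).$$

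For fixed $\delta$ and $d=o(\log n)$, the bound is $n^{1+o(1)}$. By (1), this conclusion fails at depth $\varepsilon\log n$ for every fixed $\varepsilon>0$. So logarithmic depth is necessary and sufficient for a polynomial improvement on majority rule. Even unlimited depth cannot match overlapping committees:

**Theorem 3.** *There is an absolute constant $c>0$ such that every complete hierarchy with $n$ independent voters, of any depth, satisfies*
$$X_\delta(G)\le n^{2-2c}\,\delta^{-c}\qquad(0<\delta\le1).$$

Both proofs build an approving and a blocking coalition at once, without deciding which will succeed. Call $m\in\mathbb R^k$ a **profile**. A vector $y\in\{0,1\}^k$ is **above** $m$ if $\sum_{i\le j}y_i\ge m_j$ for all $j$, and **below** $m$ if $\sum_{i\le j}y_i\le m_j$ for all $j$.

Every vector above $m$ dominates every vector below $m$. So a complete game either accepts all vectors above $m$ or rejects all vectors below $m$. It remains to find one profile that both sides can reach cheaply.

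**Lemma 1.** *Let $Z\in\{0,1\}^k$ have independent coordinates, let $a_i,b_i\ge0$, and let $0<\varepsilon\le1$. Put $T=(\sum_i a_ib_i)^{1/2}$ and $L=\ln(8k/\varepsilon)$. There are a profile $m$ and sets $I,J\subseteq\{1,\dots,k\}$ with*
$$\sum_{i\in I}a_i\le56LT,\qquad\sum_{i\in J}b_i\le56LT,$$
*such that each of the following has probability at least $1-\varepsilon$:*

- *$Z$, with the coordinates in $I$ set to $1$, is above $m$;*
- *$Z$, with the coordinates in $J$ set to $0$, is below $m$.*

In a hierarchy, the coordinates are outputs of subgames, and these can be forced only with some error. The next lemma accounts for this. Its logarithmic factor multiplies only the cost of forcing with error of order $\sqrt\delta$. This keeps the loss per tier bounded as $\delta\to0$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $G_1,\dots,G_k$ be games on disjoint sets of voters. Let $s_i>0$ with $\sum_i s_i\le1$, let $0<\delta\le1$, and define $R\ge0$ by*
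$$R^2=C_0\sum_i\Big[X_{\delta s_i/4}(G_i)+\ln^4\!\Big(\frac e{\delta s_i}\Big)\,X_{\sqrt\delta\,s_i/2}(G_i)\Big].$$
*For every $t>0$, there are a profile $m$ and coalitions $A,B$ with $|A|\le tR$ and $|B|\le R/t$, such that each of the following has probability at least $1-\delta$:*

- *the vector of outcomes on $S\cup A$ is above $m$;*
- *the vector of outcomes on $S\setminus B$ is below $m$.*

Lemma 2 gives Theorem 2 by induction. For Theorem 3 we cannot afford to lose a constant at every tier, so we apply Lemma 2 only to very small children. The other children are handled by two inequalities that need only monotonicity. The first adapts an ordering argument of Kanoria and Montanari [9, Lemma 3.2]. The second uses Spira's decomposition of a formula [14].

**Lemma 3.** *Let $H$ apply a monotone function to the outcomes of games $G_1,\dots,G_k$ on disjoint sets of voters. If $\sum_i\delta_i\le\delta$ and $x_i=\sqrt{X_{\delta_i}(G_i)}$, then*
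$$\sqrt{X_\delta(H)}\le\tfrac12\Big(\sum_i x_i+\max_i x_i\Big).$$

**Lemma 4.** *Let $G'$ be the subgame at a child of the root of $G$. Let $G^0$ and $G^1$ be the functions of the remaining voters obtained by fixing that child's output to $0$ and $1$. Then*
$$X_{\delta_1+\delta_2}(G)\le X_{\delta_1}(G')+X_{\delta_2}(G^0)+X_{\delta_2}(G^1).$$

## 5 Example: A Federation with Three Tiers

By Theorem 1, balanced weighted hierarchies of fixed depth improve on majority rule by at most a constant factor. Unbalanced ones can do better.

Let $s$ be a large integer. Consider a federation with $r=\lfloor s\ln\ln s/\ln s\rfloor$ regions, each consisting of $s$ districts of $m=s^{10}$ voters, so that $n=rsm$. A motion passes if every region endorses it, and a region endorses it if at least one of its districts does. A district endorses it on receiving at least $m/2+z\sqrt m/2$ votes. Here $z$ solves $\Phi(z)^s=1/r$, where $\Phi$ is the standard normal distribution function.

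**Theorem 4.** *With fair votes, as $s\to\infty$, a motion passes with probability $1/e+o(1)$, and every coalition of $o(\sqrt{n\log\log n})$ voters has Banzhaf power $o(1)$.*

Intuitively, a region typically has about $\ln r$ endorsing districts. A blocking coalition must divide this number by a power of $\ln r$, which costs an extra factor of $\ln\ln r$. Consequently, the bound in Theorem 2 cannot be improved to $O(n)$ even at depth three.

## 6 Conclusion

With independent votes, every weighted hierarchy can be steered to some outcome by a polynomially small fraction of its voters. At sublogarithmic depth, $n^{1/2+o(1)}$ voters suffice, whatever the weights and quotas.

Two gaps remain. At fixed depth $d\ge3$, the worst-case factor multiplying $\sqrt n$ lies between $\sqrt{\log\log n}$ and $\log^{2d}n$. At unrestricted depth, our constant $c$ is small and unoptimized, and we do not know whether any weighted hierarchy beats the exponent $\log_3 2$.

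## Supplementary Material

### A Proof of Theorem 1

Say that a game has **rate** $K$ if, for every $\theta\ge0$, there is a random coalition $A$, independent of $S$, with
$$\mathbb E|A|\le K\theta\qquad\text{and}\qquad\mathbb E[2v(S\cup A)-1]\ge\tanh\theta.$$
A single voter has rate $1$: recruit her with probability $\tanh\theta$.

Rate $K$ implies $a_\delta\le K\ln(3/\delta)$. Indeed, take $\theta=\frac12\ln(3/\delta)$. The mean failure probability is at most $1/(1+e^{2\theta})\le\delta/3$. By Markov's inequality, some realization of $A$ has size at most $2K\theta$ and failure probability at most $\delta$.

Both parts follow by induction. Let the root's children have $n_1,\dots,n_k$ voters. We recruit in them independently, with parameters $\theta_i$. Their outputs $y_i\in\{\pm1\}$ are then independent, with means at least $\tanh\theta_i$. By monotonicity, it suffices to treat the case of equality.

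**Part 1.** We prove rate $4^d\sqrt n$. In a balanced weighted game, each winning coalition outweighs its complement. So the root computes $\operatorname{sign}(\sum_i w_iy_i)$, with no ties. Put $\tau=4\theta$, $\theta_i=\tau w_i/\|w\|_2$, and $Y=\sum_i\theta_iy_i$. The expected number of recruits is at most
$$4^{d-1}\sum_i\theta_i\sqrt{n_i}\le4^d\theta\sqrt n.$$

The law of $y$ has density $e^Y/\prod_i\cosh\theta_i$ with respect to the uniform law, whose expectation we denote by $\mathbb E_0$. Since $\mathbb E_0Y^2=\tau^2$ and $\mathbb E_0Y^4\le3\tau^4$, Hölder's inequality gives $\mathbb E_0|Y|\ge\tau/\sqrt3$. For $\tau\le1$, therefore,
$$\mathbb E\operatorname{sign}Y=\frac{\mathbb E_0\sinh|Y|}{\prod_i\cosh\theta_i}\ge\frac{\tau}{\sqrt3}e^{-\tau^2/2}\ge\frac\tau3\ge\tanh\theta.$$

For $\tau\ge1$, we use $\prod_i\cosh\theta_i\ge\cosh\tau$, which follows from the concavity of $u\mapsto\ln\cosh\sqrt u$. It gives $\Pr[Y<0]\le1/(2\cosh\tau)\le e^{-\tau}$. As $e^\tau\ge1+e^{\tau/2}$,
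$$\mathbb E\operatorname{sign}Y\ge1-\frac2{1+e^{\tau/2}}=\tanh\theta.$$

**Part 2.** We prove rate $n^\gamma$, where $\gamma=\log_3 2$. Write $k=2j+1$, and let $M(x)$ be the mean of the majority of $k$ independent signs of mean $x$. Differentiating the binomial tail gives
$$M'(x)=\mu_k(1-x^2)^j,\qquad\mu_k=k\binom{2j}{j}4^{-j}.$$

Let $h(x)=M(x)^2+(1-x^2)^{j+1}$, so that
$$h'(x)=2(1-x^2)^j\,[\mu_kM(x)-(j+1)x].$$
The bracket is concave on $[0,1]$ and vanishes at $0$, so once negative it stays negative. Since $h(0)=h(1)=1$, we have $h\ge1$ on $[0,1]$. With $x=\tanh u$, it follows that
$$\frac d{du}\operatorname{artanh}M(\tanh u)=\frac{\mu_k(1-x^2)^{j+1}}{1-M(x)^2}\ge\mu_k.$$
Thus $\theta_i=\theta/\mu_k$ gives the root a mean of at least $\tanh\theta$. The expected number of recruits is at most
$$\frac\theta{\mu_k}\sum_i n_i^\gamma\le\frac{k^{1-\gamma}}{\mu_k}\,\theta n^\gamma.$$

It remains to check that $\mu_k\ge k^{1-\gamma}$. Equality holds for $k=1$ and $k=3$. For $k\ge3$, since $1-\gamma<3/8$,
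$$\frac{\mu_{k+2}}{\mu_k}=1+\frac1{k+1}\ge1+\frac3{4k}\ge\Big(1+\frac2k\Big)^{1-\gamma}.\qquad∎$$

### B Proofs of Lemmas 1 and 2

We use Bernstein's inequality. If a sum of independent $[0,1]$-valued variables has variance at most $W$, then each one-sided deviation of at least $h$ from its mean has probability at most $\exp(-h^2/(2W+2h/3))$.

**Proof of Lemma 1.** Let $r=\lceil18L\rceil$. We sort the indices into four types.

- An index is *firm-yes* if $b_i>T$. Put it in $I$.
- An index is *firm-no* if $a_i>T$. Put it in $J$.
- The first $r$ of the other indices, or all of them if there are fewer, are *leaders*. Put them in both $I$ and $J$.
- The remaining indices are *ordinary*.

No index is firm in both senses, since $a_ib_i\le T^2$. A firm-yes index has $a_i\le a_ib_i/T$, or $a_i=0$ if $T=0$. So the firm-yes indices cost at most $T$ in total, and likewise the firm-no indices. The leaders cost each side at most $rT$.

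Let $p_i=\mathbb EZ_i$ and $u_i=p_i(1-p_i)$. Let $V_j$ be the sum of $u_i$ over ordinary $i\le j$, and put $\lambda_j=\sqrt{r/(r+V_j)}$. Treat the ordinary indices independently, as follows. If $p_ia_i\le(1-p_i)b_i$, put $i$ in $I$ with probability $\lambda_ip_i$. Otherwise, put $i$ in $J$ with probability $\lambda_i(1-p_i)$.

Summing over ordinary indices and using Cauchy–Schwarz, the expected total cost of these choices is at most
$$\sum_i\lambda_i\sqrt{u_ia_ib_i}\le T\Big(r\sum_i\frac{u_i}{r+V_i}\Big)^{1/2}\le T\sqrt{r\ln(1+k)}\le rT.$$

We now define the profile. Let $F_j$ count the firm-yes indices up to $j$. If there is no ordinary index up to $j$, set $m_j=F_j$. Both required inequalities then hold surely at $j$.

Otherwise, all $r$ leaders precede $j$. Let $Y^+$ be the sum of the ordinary coordinates up to $j$ after those in $I$ are set to $1$. Let $Y^-$ be the corresponding sum after those in $J$ are set to $0$. Take expectations over both $Z$ and the random choices, and set
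$$m_j=F_j+\tfrac12\,(r+\mathbb EY^++\mathbb EY^-).$$

Each ordinary $i\le j$ contributes $\lambda_iu_i$ to $\mathbb EY^+-\mathbb EY^-$. Since $\lambda_i$ is nonincreasing and at most $1$,
$$\tfrac12(r+\mathbb EY^+-\mathbb EY^-)\ge\tfrac12\lambda_j(r+V_j)=\tfrac12\sqrt{r(r+V_j)}=:h.$$
The full prefix sum is at least $F_j+r+Y^+$ in the first scenario, and at most $F_j+Y^-$ in the second. A violation at $j$ therefore requires $Y^+$ or $Y^-$, respectively, to deviate from its mean by at least $h$.

Our choices at most double the probability of one value of a coordinate, and do not increase the probability of the other. So both sums have variance at most $2V_j$. Since $h\le(r+V_j)/2$, Bernstein's inequality bounds each violation probability by
$$\exp\Big(-\frac{r(r+V_j)/4}{13(r+V_j)/3}\Big)\le e^{-r/18}\le\frac\varepsilon{8k}.$$

Summing over $j$, each scenario fails with probability at most $\varepsilon/8$. Apply Markov's inequality three times. With probability at least $1-\frac18-\frac18-\frac12>0$ over $(I,J)$, both conditional failure probabilities are at most $\varepsilon$ and the ordinary indices cost at most $2rT$. Each side then pays at most $(3r+1)T\le56LT$, as $L\ge2$. ∎

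**Proof of Lemma 2.** To force $G_i$ *strongly* is to recruit a smallest coalition that gives the desired outcome with error at most $\delta s_i/4$. To force it *weakly* is to do the same with error at most $\sqrt\delta\,s_i/2$. Charge $1/t$ for each member of $A$ and $t$ for each member of $B$. This leaves products of approving and blocking costs unchanged, and we must show that each side pays at most $R$.

Sort the games into four types as in Lemma 1, using the strong costs, the threshold $T=(\sum_iX_{\delta s_i/4}(G_i))^{1/2}$, and only **two** leaders. The coalition $A$ strongly forces the firm-yes games and the leaders to $1$. The coalition $B$ strongly forces the firm-no games and the leaders to $0$. Each pays at most $3T$.

Divide the ordinary games into classes $\ell=0,1,\dots$, where class $\ell$ has $2^{-\ell-1}<s_i\le2^{-\ell}$. It contains at most $2^{\ell+1}$ games. Apply Lemma 1 to the outcomes in each nonempty class, in their inherited order, with the weak costs and $\varepsilon_\ell=\delta2^{-\ell-2}$. Write $L_\ell$ and $T_\ell$ for the resulting parameters. The coalitions $A$ and $B$ weakly force the selected games.

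For $i$ in class $\ell$, we have
$$L_\ell\le\ln(64\cdot4^\ell/\delta)\le5\ln\frac e{\delta s_i},\qquad\ell+1\le2\ln\frac e{\delta s_i}.$$
By Cauchy–Schwarz,
$$\Big(\sum_\ell L_\ell T_\ell\Big)^2\le\frac{\pi^2}6\sum_\ell(\ell+1)^2L_\ell^2T_\ell^2\le200\sum_i\ln^4\!\Big(\frac e{\delta s_i}\Big)X_{\sqrt\delta\,s_i/2}(G_i).$$
So the total cost $3T+56\sum_\ell L_\ell T_\ell$ is at most $R$ for a suitable $C_0$.

In each scenario, exclude three events:

- some strong forcing fails, which has probability at most $\delta/4$;
- at least two weak forcings fail, which by independence has probability at most $\frac12(\sqrt\delta/2)^2=\delta/8$;
- the event in Lemma 1 fails for some class, which has probability at most $\delta/2$.

Their total probability is less than $\delta$.

Let $F_j$ count the firm-yes games up to $j$. If there is no ordinary game up to $j$, then $m_j=F_j$ works for both scenarios. Otherwise, both leaders precede $j$. Evaluate each class's profile at its last member up to $j$, using $0$ if there is none, and let $P_j$ be the sum of these values. Outside the excluded events, the prefix sum is at least $F_j+2+P_j-1$ on $S\cup A$, and at most $F_j+P_j+1$ on $S\setminus B$. Set $m_j=F_j+P_j+1$. ∎

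### C Proof of Theorem 2

We first record an estimate for both main theorems. Fix $0<\alpha\le1$ and $\sigma\ge1$. Suppose that $G_i$ has $n_i=s_in$ voters and satisfies
$$X_\eta(G_i)\le Kn_i^\sigma(n_i/\eta)^\alpha\qquad\text{for all }0<\eta\le1.$$
For $0<y\le1$, we have $\ln^4(e/y)\le2(8/\alpha)^4y^{-\alpha/2}$. Substituting into the definition of $R$ gives
$$R^2\le C_1\alpha^{-4}\,K\,n^\sigma(n/\delta)^\alpha\sum_i s_i^{\sigma-\alpha/2},\tag{2}$$
for an absolute constant $C_1\ge1$. In the second term of $R^2$, the logarithm and the weak cost each contribute a factor $\delta^{-\alpha/2}$.

Now let $G_1,\dots,G_k$ be the subgames at the root's children, ordered as in the root's complete game. We claim that $X_\delta(G)\le R^2$. Write $a=a_\delta(G)$ and $b=b_\delta(G)$. We may assume that both are positive, and apply Lemma 2 with $t=\sqrt{a/b}$. If the root accepts every vector above $m$, then $a\le tR$. Otherwise it rejects every vector below $m$, and $b\le R/t$. Either way, $\sqrt{ab}\le R$.

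Take $\sigma=1+\alpha$, so that the sum in (2) is at most $1$. A single voter has $X_\delta\le1$. Induction on depth therefore yields
$$X_\delta(G)\le(C_1\alpha^{-4})^d\,n^{1+\alpha}(n/\delta)^\alpha\le n\,(C_1\alpha^{-4})^d(n/\delta)^{2\alpha}.$$
Finally, choose $\alpha=d/(d+\ln(n/\delta))$. Then $(n/\delta)^{2\alpha}\le e^{2d}$, and the theorem holds with $C^4=e^2C_1$. ∎

### D Proofs of Lemmas 3 and 4 and Theorem 3

**Proof of Lemma 3.** We may assume that the monotone function is not constant. Let $a_i,b_i$ be the approving and blocking numbers of $G_i$ at error $\delta_i$. By increasing them slightly and passing to a limit, we may treat them as positive.

Order the games by increasing $a_i/b_i$, and let $j$ be least such that $\{1,\dots,j\}$ wins. Then $\{j,\dots,k\}$ blocks. Put $\rho=\sqrt{a_j/b_j}$. We have $a_i\le\rho x_i$ for $i\le j$, and $b_i\le x_i/\rho$ for $i\ge j$. By a union bound on the errors,
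$$X_\delta(H)\le\Big(\sum_{i\le j}x_i\Big)\Big(\sum_{i\ge j}x_i\Big)\le\frac14\Big(\sum_ix_i+x_j\Big)^2.\qquad∎$$

**Proof of Lemma 4.** Write $(a,b)$, $(a',b')$, $(a^0,b^0)$, and $(a^1,b^1)$ for the approving and blocking numbers of $G$, $G'$, $G^0$, and $G^1$, at the stated errors. Since $G=G^0\vee(G'\wedge G^1)$ and $G^0\le G^1$,
$$a\le\min(a^0,\,a'+a^1),\qquad b\le\min(b^1,\,b'+b^0).$$
As $G$ is not constant, $a^1$ and $b^0$ are finite. Writing $x_+=\max(x,0)$, we get
$$ab\le(a-a^1)_+(b-b^0)_++ab^0+a^1b\le a'b'+X_{\delta_2}(G^0)+X_{\delta_2}(G^1).$$
If $G^0$ or $G^1$ is constant, then $b^0=0$ or $a^1=0$, respectively, so the last step still holds. ∎

**Proof of Theorem 3.** Let $0<\alpha\le1/10$ be an absolute constant, chosen below, and let $\sigma=2-3\alpha$. We prove by induction on $n$, for all $\delta$ at once, that
$$X_\delta(G)\le M:=n^\sigma(n/\delta)^\alpha.$$
This is the theorem with $c=\alpha$. The case $n=1$ is clear. After contracting nodes with one child, we may assume that the root has at least two children, with $s_1n,\dots,s_kn$ voters.

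*Case 1: some child has share $1-s\ge1/2$.* Apply Lemma 4 to this child, with $\delta_1=(1-s)\delta$ and $\delta_2=s\delta$. Each of $G^0$ and $G^1$ is constant or a complete hierarchy on $sn$ voters. By induction,
$$X_\delta(G)\le\big[(1-s)^\sigma+2s^\sigma\big]M.$$
The bracket is convex in $s$. It equals $1$ at $s=0$ and $3\cdot2^{-\sigma}<1$ at $s=1/2$, so it is at most $1$.

*Case 2: every share is less than $1/2$.* Call a child *small* if $s_i\le\alpha^{10}$, and *large* otherwise. As before, assume that $a=a_\delta(G)$ and $b=b_\delta(G)$ are positive, and put $t=\sqrt{a/b}$.

Apply Lemma 2 to the small children, in their inherited order, with error $\delta/2$. This gives coalitions $A,B$ and a profile $m$. Since $\sigma-\alpha/2\ge3/2$, the sum in (2) is at most $\alpha^5$. By induction we may take $K=1$, so
$$R^2\le2C_1\alpha M.$$

Write the root's game as $g(z,y)$, where $z$ lists the outputs of the large children and $y$ those of the small ones. Define $h(z)=1$ if $g(z,y)=1$ for every $y$ above $m$, and $h(z)=0$ otherwise. Then $h$ is monotone. By completeness, $h(z)=0$ implies $g(z,y)=0$ for every $y$ below $m$.

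Let $H$ apply $h$ to the large children, and put $x=\sqrt{X_{\delta/2}(H)}$. The large children satisfy $\sum s_i^{\sigma/2}\le\alpha^{-15\alpha}$. Lemma 3 with $\delta_i=s_i\delta/2$, together with induction, gives
$$x\le2^{\alpha/2}\cdot\frac{\alpha^{-15\alpha}+2^{-\sigma/2}}2\,\sqrt M.$$

Either $a_{\delta/2}(H)\le tx$ or $b_{\delta/2}(H)\le x/t$. Joining the corresponding coalition to $A$ or $B$ shows that $a\le t(R+x)$ or $b\le(R+x)/t$. Hence
$$\sqrt{X_\delta(G)}\le R+x\le\Big[\sqrt{2C_1\alpha}+2^{\alpha/2}\cdot\frac{\alpha^{-15\alpha}+2^{-\sigma/2}}2\Big]\sqrt M.$$
The bracket tends to $3/4$ as $\alpha\to0$. Choose $\alpha$ so that it is at most $1$. ∎

### E Proof of Theorem 4

Let $\varphi=\Phi'$ and $\Lambda=\ln r$. Then $1-\Phi(z)\sim\Lambda/s$, so $z\sim\sqrt{2\ln s}$. Suppose the coalition has $y_{ij}\sqrt m$ members in district $j$ of region $i$. Put $Y_i=\sum_jy_{ij}$ and $Y=\sum_iY_i$. The assumption on its size gives
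$$Y=o\Big(\frac{s\ln\ln s}{\sqrt{\ln s}}\Big),\qquad\text{so}\qquad Y=o(rz)\quad\text{and}\quad Y=o\Big(\frac{s\ln\Lambda}z\Big).$$
In particular, the coalition has at most $s^6$ members.

By the Berry–Esseen theorem, the distribution function of a standardized sum of $m'$ fair bits is uniformly within $O(1/\sqrt{m'})$ of $\Phi$. A district therefore rejects with probability $\Phi(z-y_{ij})+O(s^{-4})$ if the coalition votes yes, and $\Phi(z+y_{ij})+O(s^{-4})$ if it votes no. There are at most $s^2$ districts, so dropping these errors changes the passing probability by $o(1)$. We drop them. With no coalition, the passing probability is then $(1-1/r)^r=1/e+o(1)$.

*The coalition votes yes.* All but $o(r)$ regions have $Y_i\le z/2$. On $[z/2,z]$, the derivative of $\ln\Phi$ is at most $2\varphi(z/2)$. Each such region therefore rejects with probability
$$\prod_j\Phi(z-y_{ij})\ge\frac1r\,e^{-z\varphi(z/2)}=\frac{1-o(1)}r.$$
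So the motion passes with probability at most $1/e+o(1)$.

*The coalition votes no.* Put $\psi(y)=-\ln\Phi(z+y)$, so that $\psi(0)=\Lambda/s$. Region $i$ rejects with probability $e^{-\Lambda_i}$, where $\Lambda_i=\sum_j\psi(y_{ij})$. For $u>0$, Mills' inequality states that $\varphi(u)\le(u+1/u)(1-\Phi(u))$. Together with $-\ln\Phi\ge1-\Phi$, it gives $-\psi'/\psi\le3z$ on $[0,z]$ for large $s$. Hence
$$\psi(y)\ge\frac\Lambda s\,e^{-3zy}\quad(0\le y\le z),\qquad\psi(y)\ge\frac\Lambda s\,(1-3zy)\quad(y\ge0).$$

If $Y_i\le s/(z\Lambda^2)$, the second bound gives $\Lambda_i\ge\Lambda-3/\Lambda$. Such a region rejects with probability at most $(1+o(1))/r$.

There are at most $\Lambda^2\ln\Lambda$ other regions. In each, at least half the districts have $y_{ij}\le2Y/s=o(\ln\Lambda/z)$. The first bound then gives $\Lambda_i\ge\frac12\Lambda^{1-o(1)}\ge\sqrt\Lambda$. The probability that any of these regions rejects is at most $\Lambda^2(\ln\Lambda)e^{-\sqrt\Lambda}=o(1)$.

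So the motion passes with probability at least $1/e-o(1)$. The coalition's Banzhaf power is the difference between the two passing probabilities, which is $o(1)$. ∎
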